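# A short proof of the Kusuoka–Morimoto estimate for least square regression methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kusuoka and Morimoto estimated the error of a least square regression method for Bermudan derivatives outside an exceptional event, for pay-offs and basis functions with finite fourth moments. Under the same assumptions we give a short proof of a mean square estimate which holds for every sample size and has no exceptional event. The proof rests on one trace identity. Our estimate implies their convergence theorem, and it improves their error bound once two slips in its printed form are corrected. The printed form fails in some degenerate cases, and we prove it too under a non-degeneracy condition.

JEL classification C63, G12

Mathematics Subject Classification 65C05, 60G40

## 1 Introduction

The regression methods of Longstaff–Schwartz [4] and Tsitsiklis–Van Roy [6] price a Bermudan derivative by replacing each conditional expectation with a least square fit to simulated paths. Clément–Lamberton–Protter [1] proved convergence of the first method, and Zanger [9] bounded its error in terms of Vapnik–Chervonenkis dimension. For the second method, Kusuoka–Morimoto [3] gave a bound in terms of fourth moments of the system of functions. The aim of this note is a simpler proof of their main theorem.

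Let $M\ge1$, and let $X_0=x_0,X_1,\dots,X_M$ be a Markov chain in a measurable space $(E,\mathcal B)$ with transition probabilities $p_m(x,dy)$. We write $\nu_m$ for the law of $X_m$, $\|\cdot\|_{p,m}$ for the norm of $L^p(\nu_m)$, and $P_mf(x)=\int f(y)\,p_m(x,dy)$. Given pay-offs $f_m\in L^4(\nu_m)$, $m=1,\dots,M$, put $\tilde f_M=f_M$ and

$$\tilde f_m^*=\tilde f_m\vee f_m,\qquad \tilde f_{m-1}=P_{m-1}\tilde f_m^*,\qquad m=M,\dots,1.$$

We fix real-valued versions of these functions, and identify a function at time $0$ with its value at $x_0$. The number $\tilde f_0$ is the price of the derivative. Define the conditional standard deviations

$$\sigma_m=\big(P_m((\tilde f^*_{m+1})^2)-\tilde f_m^2\big)^{1/2},\qquad m=0,\dots,M-1.$$

Jensen's inequality gives $\|\sigma_m\|_{4,m}\le\|\tilde f^*_{m+1}\|_{4,m+1}<\infty$.

For a probability measure $\nu$ on $E$, let $\mathcal V(\nu)$ consist of the finite dimensional spaces of measurable functions with finite fourth $\nu$-moment in which only $0$ vanishes $\nu$-a.e. If $e_1,\dots,e_d$ is an $L^2(\nu)$-orthonormal basis of $V\in\mathcal V(\nu)$, the kernel $k(x,y)=\sum_r e_r(x)e_r(y)$ does not depend on the basis. The two constants of [3] are

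$$\lambda_0(V,\nu)=\sup\Big\{\int h^4d\nu;\ h\in V,\ \int h^2d\nu\le1\Big\},\qquad \lambda_1(V,\nu)=\int k(x,x)^2\,\nu(dx).$$

Since $\int k(x,x)\,\nu(dx)=d$, we have $\lambda_1(V,\nu)\ge d^2$.

Let $X^{(1)},X^{(2)},\dots$ be independent copies of the chain on a probability space $(\Omega,\mathcal F,P)$. For $L\ge1$, choose $V_m^{(L)}\in\mathcal V(\nu_m)$, $m=1,\dots,M-1$, and let $V_0^{(L)}$ be the space of constants. The method starts from $g_M^{(L)}=f_M$. For $m=M-1,\dots,0$, it takes as $g_m^{(L)}$ any minimizer of

$$\sum_{i=1}^L\Big(h(X_m^{(i)})-(g_{m+1}^{(L)}\vee f_{m+1})(X_{m+1}^{(i)})\Big)^2,\qquad h\in V_m^{(L)}.\tag{1}$$

The same $L$ paths serve at all dates. Suppressing $L$, we write

$$\lambda_{j,m}=\lambda_j(V_m^{(L)},\nu_m),\qquad a_m=\min\{\|\tilde f_m-h\|_{2,m};\ h\in V_m^{(L)}\}.$$

Thus $\lambda_{0,0}=\lambda_{1,0}=1$ and $a_0=0$. The hypothesis of [3] is the following condition.

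**(A)** For $m=1,\dots,M-1$, the spaces $V_m^{(L)}$ are non-decreasing in $L$, their union is dense in $L^2(\nu_m)$, and $\lambda_{1,m}/L\to0$ as $L\to\infty$.

In [3] the spaces are called strictly increasing. This has to be relaxed as above, because it would force $\lambda_{1,m}\ge(L-1)^2$.

**Theorem 1** *For every $L\ge1$, every choice of the spaces $V_m^{(L)}\in\mathcal V(\nu_m)$, $m=1,\dots,M-1$, and every choice of minimizers,*

$$\mathbb E\big[|g_0^{(L)}-\tilde f_0|^2\big]^{1/2}\le\sqrt{\frac2L}\,\sum_{m=0}^{M-1}\lambda_{1,m}^{1/4}\,\|\sigma_m\|_{4,m}+\sum_{m=1}^{M-1}a_m.\tag{2}$$

*In particular, under* (A), *$g_0^{(L)}\to\tilde f_0$ in $L^2(P)$.*

Let us compare this with Theorem 1 of [3]. It asserts that under (A) there are events $\Omega_L$ and random variables $Z_L$ such that

$$P(\Omega_L)\to1,\qquad |g_0^{(L)}-\tilde f_0|\le Z_L\ \text{ on }\Omega_L,\qquad \mathbb E[Z_L^2;\Omega_L]\to0,\tag{3}$$

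and

$$\mathbb E[Z_L^2;\Omega_L]^{1/2}\le\frac6{\sqrt L}\sum_{m=1}^{M-1}\lambda_{1,m}^{1/4}(1+\lambda_{0,m})^{1/4}\|P_m\tilde f^*_{m+1}\|_{4,m}+5\sum_{m=1}^{M-1}a_m.\tag{4}$$

Our theorem gives (3) with $\Omega_L=\Omega$ and $Z_L=|g_0^{(L)}-\tilde f_0|$.

Inequality (4) differs in two places from what the proof of [3, Proposition 8] yields. That proof has $\|\tilde f^*_{m+1}\|_{4,m+1}$ in place of $\|P_m\tilde f^*_{m+1}\|_{4,m}$, and it has a sampling error at $m=0$ as well. With these two corrections, (4) follows from (2) term by term. The constants $6$ and $5$ become $\sqrt2$ and $1$, and the factor containing $\lambda_0$ disappears.

Without the corrections, (4) is false in general. In Section 4 we deduce it from (2) exactly as printed when $M\ge2$ and, at each intermediate date, $L^2(\nu_m)$ is infinite dimensional and $\tilde f_m\ne0$. We also show that none of these three conditions can be omitted.

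The proof in [3] (Propositions 2–8) estimates the operator norm deviation of an empirical Gram matrix and discards the event where it is large. It then passes between empirical and true norms, selects minimizers measurably, and bounds the fourth moment of a projected function. None of these steps is needed here. From [3] we keep the idea that errors do not expand in the empirical norm, and a second moment computation like that in its Proposition 5.

Splitting a regression error into bias and variance given the design is classical; see Györfi–Kohler–Krzyżak–Walk [2, Theorem 11.1] for bounded conditional variance. For unbounded variance one has to control the diagonal of the regression projection, that is, the leverage scores. Woo–Liu–Choi [8] used these to study the look-ahead bias of the Longstaff–Schwartz method. Vaškevičius–Zhivotovskiy [7, Appendix C] estimate them through the smallest eigenvalue bound of Oliveira [5]. Our simplification is Proposition 2, which bounds their second moment directly, even when the Gram matrix is singular. No result of these papers is used below.

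## 2 Preliminary results

For a function $h$ on $E$ and $y\in E^L$, write $h(y)=(h(y_1),\dots,h(y_L))\in\mathbf R^L$.

Let $V\in\mathcal V(\nu)$, and let $Y=(Y_1,\dots,Y_L)$ have independent components with law $\nu$. Let $H$ be the matrix of the orthogonal projection of $\mathbf R^L$ onto $\{h(Y);\ h\in V\}$. It is a measurable function of $Y$, as the Gram–Schmidt procedure applied to $e_1(Y),\dots,e_d(Y)$ shows.

**Proposition 2** *For every $L\ge1$,*

$$\mathbb E\Big[\sum_{i=1}^LH_{ii}^2\Big]\le\frac{4\lambda_1(V,\nu)}L.$$

*Proof.* Put $\lambda=\lambda_1(V,\nu)$ and $K_{ij}=k(Y_i,Y_j)/L$. Orthonormality gives $\int k(x,x)\,\nu(dx)=\iint k(x,y)^2\,\nu(dx)\nu(dy)=d$. Hence

$$\mathbb E[\operatorname{tr}K]=d,\qquad \mathbb E\Big[\sum_{i\ne j}K_{ij}^2\Big]\le d,\qquad \mathbb E\Big[\sum_iK_{ii}^2\Big]=\frac\lambda L.$$

Since $k(\cdot,y)\in V$, the columns of $K$ lie in the range of $H$, so $HK=K$. Together with $H^{\mathsf T}=H=H^2$, this gives the identity

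$$\sum_{i,j}(H_{ij}-K_{ij})^2=\operatorname{tr}H-2\operatorname{tr}K+\sum_{i,j}K_{ij}^2.$$

As $\operatorname{tr}H\le d$, the right side has mean at most $d-2d+d+\lambda/L=\lambda/L$. It remains to sum $H_{ii}^2\le2K_{ii}^2+2(H_{ii}-K_{ii})^2$ over $i$ and take expectations. ∎

## 3 Proof of Theorem 1

Fix $L$ and omit the superscript $(L)$. Put $\mathbf X_m=(X_m^{(1)},\dots,X_m^{(L)})$, and let $H_m$ be the orthogonal projection of $\mathbf R^L$ onto $\{h(\mathbf X_m);\ h\in V_m\}$. A function $g_m\in V_m$ minimizes (1) if and only if

$$g_m(\mathbf X_m)=H_m\big[(g_{m+1}\vee f_{m+1})(\mathbf X_{m+1})\big].\tag{5}$$

So minimizers exist. By backward induction, the vectors $g_m(\mathbf X_m)$ are measurable and do not depend on which minimizers are chosen.

For a random vector $u$ in $\mathbf R^L$, let $\|u\|=\mathbb E[L^{-1}\sum_iu_i^2]^{1/2}$. Define

$$\Delta_m=(g_m-\tilde f_m)(\mathbf X_m),\qquad \xi_m=\tilde f^*_{m+1}(\mathbf X_{m+1})-\tilde f_m(\mathbf X_m).$$

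By (5),

$$\Delta_m=H_m\big[(g_{m+1}\vee f_{m+1}-\tilde f_{m+1}\vee f_{m+1})(\mathbf X_{m+1})\big]-(I-H_m)\tilde f_m(\mathbf X_m)+H_m\xi_m.$$

The first term has norm at most $\|\Delta_{m+1}\|$, because $H_m$ is a contraction and $|s\vee c-t\vee c|\le|s-t|$. Since $H_m$ maps a vector to the nearest point of its range, the second term has norm at most $\|(\tilde f_m-h)(\mathbf X_m)\|=\|\tilde f_m-h\|_{2,m}$ for every $h\in V_m$, and hence at most $a_m$. As $\Delta_M=0$, we obtain

$$\mathbb E\big[|g_0-\tilde f_0|^2\big]^{1/2}=\|\Delta_0\|\le\sum_{m=0}^{M-1}\big(a_m+\|H_m\xi_m\|\big).\tag{6}$$

Given $\mathbf X_m$, the matrix $H_m$ is fixed, and the components of $\xi_m$ are independent with mean $0$ and variances $\sigma_m(X_m^{(i)})^2$. Therefore

$$\|H_m\xi_m\|^2=\frac1L\,\mathbb E\big[\xi_m^{\mathsf T}H_m\xi_m\big]=\frac1L\,\mathbb E\Big[\sum_i(H_m)_{ii}\,\sigma_m(X_m^{(i)})^2\Big].\tag{7}$$

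By the Cauchy–Schwarz inequality and Proposition 2, this is at most

$$\frac1L\Big(\frac{4\lambda_{1,m}}L\Big)^{1/2}\big(L\,\|\sigma_m\|_{4,m}^4\big)^{1/2}=\frac2L\,\lambda_{1,m}^{1/2}\,\|\sigma_m\|_{4,m}^2.$$

Inserting this in (6) proves (2). Under (A) we have $a_m\to0$ and $\lambda_{1,m}^{1/4}/\sqrt L\to0$, which gives the last assertion. ∎

## 4 Remarks on the hypotheses and on the printed inequality

The proof of Theorem 1 is now complete. The same argument shows that $\lambda_1$ is needed only for the rate.

**Proposition 3** *Assume* (A) *with $\lambda_{1,m}/L\to0$ replaced by the weaker condition $\dim V_m^{(L)}/L\to0$. Then $g_0^{(L)}\to\tilde f_0$ in $L^2(P)$.*

*Proof.* We have $0\le(H_m)_{ii}\le1$ and $\operatorname{tr}H_m\le\dim V_m^{(L)}$. So for any $R>0$, (7) gives

$$\|H_m\xi_m\|^2\le\frac{R\dim V_m^{(L)}}L+\int(\sigma_m^2-R)^+\,d\nu_m.$$

Let $L\to\infty$ and then $R\to\infty$, and use (6). ∎

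We turn to the uncorrected inequality (4).

**Proposition 4** *Assume* (A) *and $M\ge2$. Suppose that for $m=1,\dots,M-1$ the space $L^2(\nu_m)$ is infinite dimensional and $\|\tilde f_m\|_{4,m}>0$. Then there is an $L_0$ such that the right side of* (2) *is at most that of* (4) *for $L\ge L_0$. Consequently* (3) *and* (4) *hold with $Z_L=|g_0^{(L)}-\tilde f_0|$, where $\Omega_L=\Omega$ for $L\ge L_0$ and $\Omega_L=\emptyset$ for $L<L_0$.*

*Proof.* Fix $m\in\{1,\dots,M-1\}$. We claim that the non-decreasing sequence $\lambda_{0,m}$ tends to infinity with $L$. Suppose that it is bounded by $C$. For $A\in\mathcal B$, take $h_n\in\bigcup_LV_m^{(L)}$ converging to $1_A$ in $L^2(\nu_m)$ and almost everywhere. From $\int h_n^4\,d\nu_m\le C(\int h_n^2\,d\nu_m)^2$ and Fatou's lemma we get $\nu_m(A)\le C\nu_m(A)^2$. So every set of positive measure has measure at least $1/C$. Then $E$ is a finite union of atoms and $L^2(\nu_m)$ is finite dimensional, a contradiction.

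Recall that $P_m\tilde f^*_{m+1}=\tilde f_m$. For all large $L$ and $m=1,\dots,M-1$, we therefore have $\lambda_{1,m}\ge1$ and

$$6(1+\lambda_{0,m})^{1/4}\|P_m\tilde f^*_{m+1}\|_{4,m}\ge\sqrt2\,\big(\|\sigma_m\|_{4,m}+\|\sigma_0\|_{4,0}\big).$$

Multiply by $\lambda_{1,m}^{1/4}/\sqrt L$ and sum over $m$. The sum is not empty, so it also covers the term $m=0$ of (2). ∎

**Proposition 5** *If any one of the conditions $M\ge2$, $\dim L^2(\nu_m)=\infty$ and $\|\tilde f_m\|_{4,m}>0$ is omitted from Proposition 4, there is an example in which no $\Omega_L$ and $Z_L$ satisfy both* (3) *and* (4).

*Proof.* Let $E=\mathbf R$, $M\in\{1,2\}$ and $\varepsilon\ge0$. Let $X_M=\pm1$ with equal probabilities, independently of the past, and let $f_M(x)=x+\varepsilon$. When $M=2$, let $f_1=0$ and let $V_1^{(L)}$ contain the constants, so that $\tilde f_1\equiv\varepsilon$ and $a_1=0$. In both cases $\tilde f_0=\varepsilon$.

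Put $S_L=\sum_{i=1}^LX_M^{(i)}$. If $M=1$, then $g_0^{(L)}=\varepsilon+S_L/L$. If $M=2$, then $H_1$ preserves the sum of the components of a vector, and so

$$g_0^{(L)}\ge\frac1L\sum_ig_1^{(L)}(X_1^{(i)})=\varepsilon+\frac{S_L}L.$$

Whenever (3) holds, we thus have $Z_L\ge1/\sqrt L$ on $\Omega_L\cap\{S_L\ge\sqrt L\}$. The central limit theorem gives

$$\liminf_{L\to\infty}L\,\mathbb E[Z_L^2;\Omega_L]\ge\lim_{L\to\infty}P(S_L\ge\sqrt L)=0.158\ldots>\frac19.$$

Hence (4) fails for large $L$ if its right side is at most $1/(3\sqrt L)$. This happens in each of the following cases, each of which satisfies (A) and violates just one of the three conditions.

(a) Take $M=1$. The right side of (4) is $0$.

(b) Take $M=2$, $X_1\equiv0$, $\varepsilon=1/100$, and let $V_1^{(L)}$ be the constants. The right side of (4) is $0.06\cdot2^{1/4}/\sqrt L$.

(c) Take $M=2$, $X_1$ uniform on $[0,1]$, and $\varepsilon=0$. Let $V_1^{(L)}$ be the polynomials of degree at most $n_L$, where $n_L\uparrow\infty$ so slowly that $\lambda_{1,1}/L\to0$. The right side of (4) is $0$. ∎
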